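# Right Sign, No Certificate: Spatial Associations for Discrete Data under Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Associations between a covariate and a binary or count response are often needed in places with no nearby data. If the mean response is Lipschitz in space, the data still confine the association to an interval. For least squares, a linear program computes that interval. For generalized linear models, recent work applies linear programming to a linearization and proves coverage when training locations accumulate at the targets. We ask whether the linearization can be removed efficiently, and show that it cannot under standard complexity assumptions. For every non-Gaussian exponential family, the length of the identified interval is NP-hard to approximate within any constant factor. For logistic and Poisson regression, deciding whether it contains zero is complete for the existential theory of the reals. Finally, every valid polynomial-time confidence interval for logistic regression has essentially no power on some designs where a slower valid interval pins the odds ratio arbitrarily close to 3. With $P$ covariates, closing this gap takes a running time whose exponent is linear in $P$.

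## 1 Introduction

A health agency may want to know whether a disease becomes more common with pollution in districts that have no clinics. An ecologist may ask how species counts vary with temperature in terrain that was never surveyed. Both would likely report a logistic or Poisson coefficient without believing that the model is correct. And both would want to know whether the available data determine its sign.

Burt, Berlinghieri, Bates and Broderick (2025a) address this problem for least squares. They assume that the mean response is Lipschitz in space and bound the extrapolation bias by a linear program. With known Gaussian noise variance, their intervals are valid wherever the targets lie. Burt, Berlinghieri and Broderick (2025b) extend the approach to generalized linear models (GLMs). Their guarantee, however, requires *infill*: training locations must accumulate at every target. Under extrapolation they report good coverage in a simulation and observe that the coefficient is no longer point identified.

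One might try to recover a guarantee under extrapolation in two ways. (A) One could keep their bias bound, which linearizes the coefficient as a function of the target means. But this bound can confidently report the wrong sign with just two targets (Appendix A). (B) One could report the range of the coefficient over all Lipschitz means that fit the data. This interval is valid by construction. So we ask: **when the data and the Lipschitz assumption determine the sign of a GLM association, can an efficient procedure find that out?**

In the present work, we show that the answer is no in general.

- The Gaussian is the only exponential family for which the length of the range can be efficiently approximated within a constant factor, unless P = NP (Theorem 1).
- For logistic and Poisson regression, deciding whether the range contains zero is as hard as solving arbitrary real polynomial systems (Theorem 2).
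- In finite samples, no efficient interval for logistic regression is both always valid and informative whenever the data permit (Theorem 3). The lower bound on running time has the right exponent up to a constant (Proposition 1).

The closest earlier work concerns linear models. Bounds on best linear predictors with incomplete outcomes are easy to compute (Stoye, 2007; Beresteanu and Molinari, 2008), while more general missingness leads to difficult nonconvex programs (Horowitz et al., 2003). Bounding the variance of interval data is NP-hard (Ferson et al., 2002). Broderick et al. (2020) use a linearization to ask whether dropping observations can flip a sign. For least squares, Moitra and Rohatgi (2023) show that a fractional version of that question needs an exponent at least linear in the dimension. There the adversary reweights the design. In our problem the design is fixed, and least squares is easy, so the difficulty comes entirely from the link function. We know of no earlier hardness result for this problem.

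## 2 Setup and Background

We use the data-generating process and estimand of Burt et al. (2025b).

### 2.1 Data-Generating Process

We observe responses $Y_1,\dots,Y_N$ at fixed training locations $S_1,\dots,S_N$ in a metric space. Training locations may repeat. There are $M$ distinct target locations $S^\star_m$. Their covariates form the rows $X_m^{\mathsf T}$ of a matrix $X\in\mathbb R^{M\times P}$ of full column rank.

**Assumption 1.** The responses are independent with $\mathbb E[Y_n]=f(S_n)$, and the mean response at target $m$ is $f(S^\star_m)$.

**Assumption 2.** The function $f$ is $L$-Lipschitz, with $L$ known.

### 2.2 Model and Estimand

The working model is a nondegenerate natural exponential family. Its cumulant function $\kappa$ is analytic on an open interval, with $\kappa''>0$. Logistic regression has $\kappa'(\theta)=\sigma(\theta)=1/(1+e^{-\theta})$, and Poisson regression has $\kappa'(\theta)=e^\theta$. For a vector $A$ of target means, let

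$$\tau(A)=\arg\max_\beta\sum_{m=1}^M \big[A_mX_m^{\mathsf T}\beta-\kappa(X_m^{\mathsf T}\beta)\big].$$

By strict concavity, any solution of the *score equations*

$$X^{\mathsf T}\big(A-\kappa'(X\beta)\big)=0 \tag{1}$$

is the unique maximizer. For logistic and Poisson regression, a solution exists and is continuous in $A$ whenever every $A_m$ is interior to the range of means.

Write $X=[x,Z]$, where $x$ is the covariate of interest and $Z$ holds the controls. Let $b(A)$ be the first coordinate of $\tau(A)$. The estimand is $b(A)$ at $A_m=f(S^\star_m)$.

**The Identified Set.** Unlimited replication would reveal $f$ at the training locations and nothing more.

**Definition 1 (Identified Set).** Let $\mathcal A$ be the set of vectors $(g(S^\star_m))_{m=1}^M$, where $g$ ranges over $L$-Lipschitz mean functions that agree with $f$ at the training locations. The *identified set* is $\mathcal B=\{b(A):A\in\mathcal A,\ \tau(A)\text{ exists}\}$.

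Real Lipschitz functions extend from subsets. So $\mathcal A$ is the polytope cut out by the pairwise Lipschitz inequalities and the range of the mean. An *instance* consists of the distances, $L$ and the training means, all rational, together with an integer matrix $X$.

## 3 Inference for Misspecified GLMs Without Infill

**Overview.** In Section 3.1 we remove sampling noise and study $\mathcal B$ itself. In Section 3.2 we turn to confidence intervals. All the hardness proofs use one observation: the score equations form a nonlinear network whose inputs are the unobserved means, and the covariates determine what the network computes.

### 3.1 Computing the Identified Set

**Two Tractable Cases.** For least squares, $b$ is linear, so two linear programs give $\mathcal B$. For logistic and Poisson regression, linear programming still settles the *sign* if $Z$ consists of the indicators of a partition of the targets (Lemma 2). This case includes a single covariate with an intercept, for which the sign rule is due to Owen and Roediger (2014).

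**A Dichotomy Between Families.** With general controls, every departure from the Gaussian family is intractable.

**Theorem 1.** *Fix a non-Gaussian family and $C>1$. It is NP-hard to approximate the length of $\mathcal B$ within a factor $C$. This holds even for instances on the real line, with an intercept, in which:*

1. *the covariates are bounded by a constant depending only on $C$;*
2. *the columns of $X$, scaled to unit length, have a Gram matrix with eigenvalues in $[1/2,3/2]$;*
3. *all admissible target means, and all their fitted values, are within $1/M$ of a single constant.*

So the hardness does not depend on collinearity, near-separation or distant extrapolation.

**Ruling Out Zero.** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It lies between NP and PSPACE.

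**Theorem 2.** *For logistic regression and for Poisson regression, deciding whether $0\in\mathcal B$ is $\exists\mathbb R$-complete. It remains so for instances on the real line with covariates in $\{-3,\dots,3\}$, with $\mathcal A\subset[1/32,3/4]^M$, and with $\mathcal B\subset[0,\infty)$.*

Thus, unless $\mathrm{NP}=\exists\mathbb R$, even the claim that the data are compatible with no association does not always have a short, efficiently checkable proof.

### 3.2 Valid Confidence Intervals

One might hope that these obstacles matter only when the association is tiny. We now show that they persist for large associations and finite samples. In this subsection the responses are binary and the working model is logistic.

**Definition 2 (Valid Under Extrapolation).** An interval procedure is *valid* if it covers the estimand with probability at least $1-\alpha$, for every design and every $L$-Lipschitz $f$ with values in $[1/4,3/4]$.

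**An Exact Interval.** Suppose there are $N'$ distinct training sites, each with $R$ responses. Call an $L$-Lipschitz mean function *plausible* if, at every site, it is within

$$\eta_R=\sqrt{\log(2N'/\alpha)/(2R)}$$

of the sample average. Let $I^\circ$ be the convex hull of the coefficients of all plausible functions. By Hoeffding's inequality and a union bound, $f$ is plausible with probability at least $1-\alpha$. So $I^\circ$ has the required coverage.

The randomized exponential time hypothesis (ETH) states that 3-SAT has no bounded-error algorithm that is subexponential in the number of variables.

**Theorem 3.** *Fix rationals $\alpha\in(0,1)$, $\epsilon\in(0,0.09)$ and $b_0\in[-1,1]$. Let $I$ be a valid, possibly randomized, procedure. Suppose that either*

- *$I$ runs in polynomial time, and $\mathrm{NP}\not\subset\mathrm{BPP}$; or*
- *$I$ runs in time $h(P)\cdot(\text{input size})^{o(P)}$ for a computable $h$, and the randomized ETH holds.*

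*Then there are infinitely many designs on the real line, each with a $1$-Lipschitz mean taking values in $[1/4,3/4]$, for which*

$$\mathbb P\big(I^\circ\subset[\log3-\epsilon,\ \log 3+\epsilon]\big)\ge1-\alpha
\qquad\text{and}\qquad
\mathbb P(b_0\in I)\ge1-\alpha-\epsilon .$$

Take $b_0=0$. On these designs the data show that the odds ratio is almost exactly 3. Yet $I$ excludes zero with probability at most $\alpha+\epsilon$.

**A Matching Algorithm.** An exponent linear in $P$ suffices. Let $\Delta$ be the Euclidean distance from $x$ to the column span of $Z$.

**Proposition 1.** *Let $\mathcal A\subset[\delta,1-\delta]^M$ be a polytope given by a rational linear program, and let $0<\epsilon<\delta$. In time $(M/(\delta\epsilon))^{O(P)}$ times a polynomial in the input size, one can compute a finite set $F\subset\mathbb R$ such that:*

1. *for every $A\in\mathcal A$, the value $b(A)$ is within $\epsilon/\Delta$ of $F$;*
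2. *every point of $F$ equals $b(A)$ for some $A$ within $\epsilon$ of $\mathcal A$ in the maximum norm.*

Apply this to the plausible functions with values in $[1/4,3/4]$, rounding $\eta_R$ up to a rational. Widening the hull of $F$ by $\epsilon/\Delta$ gives a valid interval. On the designs of Theorem 3 we have $\Delta\ge\sqrt2$. By Lemma 3, an inverse-polynomial tolerance then makes this interval as accurate as that theorem requires of $I^\circ$.

## 4 Discussion

Least squares admits efficient intervals that account exactly for worst-case extrapolation bias, whereas the known extension to GLMs relies on infill. Our results show that this difference reflects a computational barrier. An efficient method for logistic regression must sometimes give up coverage, sometimes give up nearly all power, or restrict the design.

These are worst-case results, and $P$ grows in all of them. Theorem 1 uses well-behaved designs, but its identified sets are short. Theorem 3 has a large effect, but it uses large covariates and some extreme fitted probabilities, and we prove it only for logistic regression. It would be useful to find broader classes of controls for which the sign can be certified efficiently.

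## A Failure of the Linearized Bias Bound

**Counterexample 1.** Take $L=1$, training sites $3$ and $6$, and targets $3$ and $6.3$. Let $f(3)=1/20$, $f(6)=1/3$ and $f(6.3)=1/30$. Fit a logistic model with an intercept and $x=(0,1)^{\mathsf T}$. Then $b(A)=\operatorname{logit}A_2-\operatorname{logit}A_1$, and the estimand is $\log(19/29)\approx-0.42$.

Run the interval of Burt et al. (2025b) with $k$ neighbors and $k$ responses per site. As $k\to\infty$, its center tends to $\log(19/2)$ and its standard error tends to zero. Its bias bound tends to $0.3\cdot\operatorname{logit}'(1/3)=1.35$. The limiting interval is approximately $[0.90,3.60]$, which has the wrong sign. Infill fails here, so the example does not conflict with their theorem.

## B Preliminary Results

We first show that any small box of target means arises from a spatial design.

**Lemma 1.** *Let $[c_m-r_m,c_m+r_m]$, for $1\le m\le M$, be rational intervals of possible means, all contained in one interval of length $1$. There is an instance on the line, with $L=1$, for which $\mathcal A$ is their product.*

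*Proof.* Set $S_m=3m$, $f(S_m)=c_m$ and $S_m^\star=3m+r_m$. The Lipschitz constraint between $S_m$ and $S_m^\star$ is $|A_m-c_m|\le r_m$. Locations with different indices are more than $2$ apart, so all other constraints hold automatically. Linear interpolation extends any admissible values to the line. ∎

We may therefore specify an instance by listing its *rows*. Each row has a linear predictor, whose coefficients are its covariates, and an interval of means. A row is *anchored* if that interval is a point, and *free* otherwise. The coefficient of interest is always called $b$.

**Lemma 2.** *Consider logistic or Poisson regression, with all $A_m$ interior to the range of means. Let $\gamma^0$ be the fit using $Z$ alone. Then $b(A)$ has the same sign as $x^{\mathsf T}(A-\kappa'(Z\gamma^0))$, and one is zero exactly when the other is.*

*Proof.* Call the second quantity $U$. The log-likelihood has gradient $(U,0)$ at $(0,\gamma^0)$ and gradient zero at $\tau(A)$. If these points coincide, then $U=b(A)=0$. Otherwise strict concavity gives $b(A)\,U>0$. ∎

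If $Z$ consists of the indicators of a partition, then $\kappa'(Z\gamma^0)$ lists the group averages of $A$. In that case $U$ is linear in $A$, as used in Section 3.1.

## C Proof of the Dichotomy (Theorem 1)

We reduce from maximum cut, which is NP-hard to approximate within some constant factor greater than $1$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). Take a graph with $V$ vertices and a nonempty edge set $E$, and let

$$Q(u)=\tfrac14\sum_{vw\in E}(u_v-u_w)^2 .$$

On $[-1,1]^V$, this convex function ranges from $0$ to the maximum cut size $\mathrm{mc}$. Fix an integer $q\ge1$ and set $t=2q$. We will make $b$ approximately proportional to $Q^q$. Constants and polynomials below may depend on $q$ and on the family.

*Step 1: the base point.* Marcinkiewicz (1939) proved that a characteristic function of the form $\exp(\text{polynomial})$ has a polynomial of degree at most two. Our family is not Gaussian, so $\kappa$ is not a polynomial. Hence the analytic function $\kappa^{(t+1)}$ has isolated zeros. Fix $\theta_0$ such that $\kappa^{(t+1)}(\theta_0)\ne0$ and $\mu_0=\kappa'(\theta_0)$ is rational.

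*Step 2: the instance.* Expand $(4Q)^q$ into products of $t$ linear forms. To each product, apply the polarization identity

$$2^t\,t!\,l_1\cdots l_t=\sum_{s\in\{\pm1\}^t}s_1\cdots s_t\,(s_1l_1+\dots+s_tl_t)^t .$$

This gives $2^t|E|^q$ signs $\varepsilon_j$ and integer vectors $z_j$, with $\|z_j\|_\infty\le t$, such that

$$\sum_j\varepsilon_j(z_j^{\mathsf T}\gamma)^t=4^q2^t\,t!\,Q(\gamma)^q\qquad\text{for all }\gamma\in\mathbb R^V. \tag{2}$$

The parameters are $b$, an intercept $\gamma_0$, and $\gamma\in\mathbb R^V$. There are two kinds of rows.

- For each $j$ and each $0\le i\le t$, include one anchored row with mean $\mu_0$ and predictor $\gamma_0+i\,z_j^{\mathsf T}\gamma-\varepsilon_j(-1)^i\binom ti b$.
- For each vertex $v$ and each sign, include $W$ free rows with predictor $\gamma_0\pm\gamma_v$ and mean in $[\mu_0-\delta,\mu_0+\delta]$.

The covariates are bounded in terms of $t$. A $t$-th difference annihilates affine functions of $i$, so $x^{\mathsf T}Z=0$. Moreover,

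$$Z^{\mathsf T}Z=\operatorname{diag}(2VW,2W,\dots,2W)+O(\mathrm{poly}(V)),$$

where the error does not depend on $W$. Taking $W$ to be a large polynomial in $V$ gives property 2. We also have $X^{\mathsf T}X\succeq I$.

*Step 3: the fit to first order.* Write $A=\mu_0\mathbf 1+a$ and $\beta=(0,\theta_0,0)+h$. Equation (1) becomes

$$h=(\kappa''(\theta_0)X^{\mathsf T}X)^{-1}\big(X^{\mathsf T}a-\mathcal R(h)\big),$$

where the Taylor remainder satisfies $\|\mathcal R(h)\|\le\mathrm{poly}(V,W)\|h\|^2$ as long as $\|Xh\|_\infty$ is below a fixed constant.

Let $\delta$ be a sufficiently small inverse polynomial. The right side then maps a ball of radius $\mathrm{poly}(V,W)\delta$ into itself. Brouwer's theorem gives a solution in that ball, and this solution is $\tau(A)$. Decreasing $\delta$ if necessary gives property 3.

Let $u_v$ be the difference between the average means of the two groups at vertex $v$, divided by $2\delta$. As $A$ ranges over $\mathcal A$, the vector $u$ ranges over $[-1,1]^V$. The last two displays give

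$$\gamma=\frac{\delta}{\kappa''(\theta_0)}\Big(u+O\big(\mathrm{poly}(V)/W\big)+O\big(\mathrm{poly}(V,W)\,\delta\big)\Big). \tag{3}$$

*Step 4: the coefficient of interest.* We have $x^{\mathsf T}A=0$, because $x$ sums to zero and is supported on anchored rows. Applying the mean value theorem to the score equation for $b$ gives

$$b\,\|x\|_2^2\,\big(\kappa''(\theta_0)+O(\mathrm{poly}(V,W)\delta)\big)
=\sum_j\varepsilon_j\sum_{i=0}^t(-1)^i\binom ti\kappa'(\gamma_0+i\,z_j^{\mathsf T}\gamma).$$

Since $t$ is even, the inner sum is a $t$-th forward difference. It therefore equals

$$(z_j^{\mathsf T}\gamma)^t\big(\kappa^{(t+1)}(\theta_0)+O(\mathrm{poly}(V,W)\delta)\big).$$

Choose first $W$ and then $1/\delta$ to be large enough polynomials in $V$. By (2) and (3), uniformly over $\mathcal A$,

$$b(A)=c\,\delta^t\|x\|_2^{-2}\big(Q(u)^q+o(1)\big)\qquad\text{as }V\to\infty,$$

where $c\neq0$ depends only on $q$ and the family.

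So $\mathcal B$ has length $|c|\delta^t\|x\|_2^{-2}(\mathrm{mc}^q+o(1))$. Fix a rational within a factor $2$ of $|c|$. For large $V$, a factor-$C$ approximation of the length then determines $\mathrm{mc}$ within a factor $(4C)^{1/q}$. This is NP-hard once $q$ is large enough in terms of $C$. ∎

## D Proof of Completeness (Theorem 2)

**Membership.** Introduce the variables $A_m$ and the positive variables $w_p=e^{\beta_p}$. Since $X$ is an integer matrix, each $e^{X_m^{\mathsf T}\beta}$ is a Laurent monomial in $w$. Repeated squaring expresses it with polynomially many quadratic equations. So (1), the constraint $A\in\mathcal A$ and the condition $w_1=1$ form a polynomial system of polynomial size.

**Hardness.** The following problem is $\exists\mathbb R$-complete (Abrahamsen et al., 2022). Given $n$ equations of the forms

$$u_i=1,\qquad u_i+u_j=u_l,\qquad u_iu_j=1,$$

decide whether they have a solution with every variable in $[1/2,2]$. We encode addition on the scale of the mean, and inversion on the scale of the link.

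Let $\mu(u)=(3u-1)/8$ for logistic regression, and $\mu(u)=u/4$ for Poisson regression. In both cases $\mu$ is affine, $\mu(1)=1/4$, and $\mu([1/2,2])\subset[1/16,5/8]$.

Let $\vartheta=(\kappa')^{-1}\circ\mu$. Then $e^{\vartheta(u)}$ equals $(3u-1)/(9-3u)$ or $u/4$, respectively. In both cases $\vartheta(u)+\vartheta(1/u)=2\vartheta(1)$. Since $\vartheta$ is strictly increasing, for $u,u'\in[1/2,2]$ we have

$$uu'=1\iff\vartheta(u)+\vartheta(u')=2\vartheta(1). \tag{4}$$

*The instance.* The parameters are $b$, $\gamma_0$, one $\gamma_i$ per variable, and one $\zeta_e$ per addition equation $e$. To an equation $e$ of each of the three forms, assign the respective linear form

$$d_e=\gamma_i-\gamma_0,\qquad d_e=\zeta_e,\qquad d_e=\gamma_i+\gamma_j-2\gamma_0 .$$

Put $W=60n$ and include the following rows.

1. Include $W$ anchored rows with predictor $\gamma_0$ and mean $1/4$.
2. For each equation $e$, include four anchored rows with mean $1/4$. Their predictors are $\gamma_0+d_e-b$, $\gamma_0-d_e-b$, $\gamma_0+b$ and $\gamma_0+b$.
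3. For each addition equation, include three anchored rows with predictors $\gamma_i+\zeta_e$, $\gamma_j+\zeta_e$ and $\gamma_l-\zeta_e$. Their means are $\mu(1)$, $\mu(1)$ and $\mu(2)$.
4. For each variable $i$, let $n_i\le3n$ count the rows of type 3 that contain $\gamma_i$, and let $T_i$ be the sum of their means. Include $W$ free rows with predictor $\gamma_i$ and mean in
$$\Big[\frac{(W+n_i)\mu(1/2)-T_i}{W},\ \frac{(W+n_i)\mu(2)-T_i}{W}\Big].$$

The last interval extends $\mu([1/2,2])$ by at most $(9/16)(3n/W)<1/32$ on each side. So all means lie in $[1/32,3/4]$. All covariates lie in $\{-3,\dots,3\}$. Considering rows of types 1, 4, 3 and 2 in turn shows that $X$ has full column rank.

*The sign of $b$.* Fix $A\in\mathcal A$ and consider the fit with $b$ held at zero. By Lemma 2, $b(A)$ has the sign of

$$\sum_e\big[\kappa'(\gamma_0+d_e)+\kappa'(\gamma_0-d_e)-2\kappa'(\gamma_0)\big]. \tag{5}$$

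For Poisson regression, each term is nonnegative and vanishes only when $d_e=0$. For logistic regression, each term equals

$$\sinh\gamma_0\Big(\frac1{\cosh\gamma_0+\cosh d_e}-\frac1{\cosh\gamma_0+1}\Big),$$

so the same conclusion holds provided $\gamma_0<0$. The coefficients of $\gamma_0$ in rows of type 2 have absolute sum at most $6n$, and residuals are at most $1$ in size. The score equation for $\gamma_0$ therefore gives $|\sigma(\gamma_0)-1/4|\le6n/W=1/10$, and so $\gamma_0<0$.

Hence $b(A)\ge0$, with equality exactly when every $d_e$ vanishes.

*The score equations when every $d_e$ vanishes.* All rows of types 1 and 2 now have the same residual $1/4-\kappa'(\gamma_0)$, and the contributions of $d_e$ and $-d_e$ cancel. The equations for $\gamma_0$, $\gamma_i$ and $\zeta_e$ reduce to

$$\begin{aligned}
\kappa'(\gamma_0)&=1/4,\\
(W+n_i)\,\kappa'(\gamma_i)&=T_i+(\text{sum of the free means of variable }i),\\
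\kappa'(\gamma_i)+\kappa'(\gamma_j)-\kappa'(\gamma_l)&=2\mu(1)-\mu(2).
\end{aligned}$$

The first says that $\gamma_0=\vartheta(1)$. The second holds for some admissible free means exactly when $\gamma_i=\vartheta(u_i)$ with $u_i\in[1/2,2]$. Because $\mu$ is affine, the third then says that $u_i+u_j=u_l$. By (4), the remaining conditions $d_e=0$ are the equations $u_i=1$ and $u_iu_j=1$.

So $b(A)=0$ yields a solution $u$. Conversely, given a solution, set $\gamma_0=\vartheta(1)$, $\gamma_i=\vartheta(u_i)$ and $\zeta_e=0$, and choose the free means to satisfy the second equation. These parameters solve the restricted score equations and make (5) zero, so $b(A)=0$. ∎

## E Proof of the Lower Bound for Confidence Intervals (Theorem 3)

We first build an instance in which the sign can be reversed only if a graph has a clique. We then transfer this to finite samples.

The construction borrows two ideas. Encoding vertices by integers with distinct pairwise sums, so that $k$ real inputs describe a $k$-clique, follows the reduction for ReLU networks of Froese et al. (2025). Using graded weights to make a symmetric network act as a feedforward circuit is familiar from Hopfield networks (Orponen, 1996).

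### E.1 A Sign That Depends on a Clique

**Lemma 3.** *Take a graph with $V$ vertices and at least one edge, an integer $2\le k\le V$, and $\epsilon\in(0,0.09)$. In time $\mathrm{poly}(V,\log(1/\epsilon))$, one can construct a logistic instance with $P=k+3$ and a box $\mathcal A\subset[1/4,3/4]^M$, together with a number $\eta\ge\epsilon/\mathrm{poly}(V)$, such that:*

1. *if the graph has no $k$-clique, then $|b(A)-\log3|\le\epsilon$ for every $A$ within $\eta$ of $\mathcal A$ in the maximum norm;*
2. *if it has a $k$-clique, then $\mathcal B\supset[-1,1]$.*

*Proof.* Label vertex $v\in\{1,\dots,V\}$ by $s_v=2Vv^2+v$, which is at most $D:=3V^3$. The sum $s_v+s_w$ determines $v+w$ through its residue modulo $2V$. It then determines $v^2+w^2$, and hence the unordered pair $\{v,w\}$.

The parameters are $b,\xi,\gamma_0,\dots,\gamma_k$. Write $t_i=2D\gamma_i/\gamma_0$. We use $J=k(k+1)/2$ *tests*:

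- the test $\ell=t_i$ accepts the values $s_v$;
- the test $\ell=t_i+t_j$, for $i<j$, accepts the values $s_v+s_w$ for which $vw$ is an edge.

Suppose every test is at distance less than $1/4$ from a value it accepts. Then each $t_i$ is near some $s_{v_i}$, and the integer $s_{v_i}+s_{v_j}$ is within $3/4$ of an accepted integer. These two integers are equal, so $v_1,\dots,v_k$ form a clique.

Let $H\ge J$ be the number of pairs $(\ell,s)$ in which test $\ell$ accepts value $s$. Choose an integer $K$ of polynomial size with

$$He^{1-K/2}\le\tfrac1{20},\qquad 12e^{-K/(5J)}\le\tfrac\epsilon2,$$

and set $\eta=\min\{\epsilon/18,\ 1/(200H)\}$. The rows are as follows.

| Type | Copies | Predictor | Mean |
|---|---|---|---|
| (a) | $W$ | $\gamma_0$ | $3/4$ |
| (b) | $W$ for each $i\ge1$ | $\gamma_i$ | free in $[1/4,3/4]$ |
| (c) | $5K$ for each $(\ell,s)$ and sign | $\theta^\pm_{\ell s}=\xi+K\gamma_0(\pm8(\ell-s)-1)$ | $1/2$ |
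| (d) | $20JK$ | $\xi$ | $1/4+1/(8J)$ |
| (e) | $1$ | $K\xi+b$ | $1/2$ |
| (f) | $2$ | $b$ | $1/2$ |

Since $\gamma_0t_i=2D\gamma_i$, every predictor is an integer linear form in the parameters. Let $\Lambda$ be the sum of the absolute values of all covariates in rows (c), and set $W=10^4D\Lambda$. The instance has polynomial size. Rows (a), (b), (d) and (f) give full column rank.

Fix $A$ within $\eta$ of $\mathcal A$. We analyze $\tau(A)$ one score equation at a time.

*Step 1: the inputs.* Let $\bar A_i$ be the average mean of the $W$ rows with predictor $\gamma_i$. The score equation for $\gamma_i$ gives

$$|\sigma(\gamma_i)-\bar A_i|\le\Lambda/W=10^{-4}/D,\qquad 0\le i\le k. \tag{6}$$

In particular $\sigma(\gamma_0)>0.74>\sigma(1)$, so $\gamma_0\ge1$.

*Step 2: the tests.* Hold $\gamma$ at its fitted value, and regard

$$\rho(\xi)=\sum_{(\ell,s)}\big[1-\sigma(\theta^+_{\ell s})-\sigma(\theta^-_{\ell s})\big]$$

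as a decreasing function of $\xi$. For $|\xi|\le1$, each summand has three properties.

- It lies in $[0,1]$, because $\theta^+_{\ell s}+\theta^-_{\ell s}=2\xi-2K\gamma_0\le0$.
- If $|\ell-s|\ge1/4$, it is at most $e^{1-K}$, because one predictor is at least $K-1$.
- If $|\ell-s|\le1/16$, it is at least $1-2e^{1-K/2}$, because both predictors are at most $1-K/2$.

Say that $\gamma$ *fails* if some test is at least $1/4$ from every value it accepts. Say that $\gamma$ *passes* if every test is within $1/16$ of a value it accepts. A test is within $1/4$ of at most one integer. So for $|\xi|\le1$,

$$\rho(\xi)\le J-0.9\ \text{ if $\gamma$ fails},\qquad \rho(\xi)\ge J-0.1\ \text{ if $\gamma$ passes}. \tag{7}$$

*Step 3: the sign of $\xi$.* Define the decreasing function

$$\Phi(\xi)=\rho(\xi)-J+\tfrac12-4J\big(\sigma(\xi)-\tfrac12\big).$$

Divide the score equation for $\xi$ by $5K$. At their nominal means, rows (c) and (d) contribute $\Phi(\xi)$, and row (e) contributes at most $0.1$ in absolute value. Perturbing the means adds at most $\eta(2H+4J+1/5)\le7H\eta\le0.035$. So the fitted $\xi$ satisfies $|\Phi(\xi)|\le0.135$.

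At $\xi=\pm1/(5J)$, the last term of $\Phi$ is at most $0.2$ in size. By (7), $\Phi(-1/(5J))\le-0.2$ if $\gamma$ fails, and $\Phi(1/(5J))\ge0.2$ if $\gamma$ passes. By monotonicity, the fitted value satisfies

$$\xi<-\tfrac1{5J}\ \text{ if $\gamma$ fails},\qquad \xi>\tfrac1{5J}\ \text{ if $\gamma$ passes}.$$

*Step 4: the coefficient of interest.* The score equation for $b$ gives

$$\big|\sigma(b)-\tfrac34+\tfrac12\sigma(K\xi+b)\big|\le\tfrac32\eta .$$

So $\sigma(b)\in[0.24,0.76]$ and $|b|\le1.2$. The logit is $6$-Lipschitz on this range.

If $\gamma$ fails, then $\sigma(K\xi+b)\le4e^{-K/(5J)}$, and therefore

$$|b-\log3|\le9\eta+12e^{-K/(5J)}\le\epsilon .$$

If $\gamma$ passes, the same argument gives $|b+\log3|\le\epsilon$.

*Step 5: the two cases.* If there is no $k$-clique, then $\gamma$ always fails. This proves the first claim.

Now let $v_1,\dots,v_k$ be a clique. Take $A\in\mathcal A$ with all free means in group $i$ equal to $\sigma(s_{v_i}\log3/(2D))$. By (6), each of $\gamma_0,\dots,\gamma_k$ is within $6\cdot10^{-4}/D$ of the corresponding $\operatorname{logit}\bar A_i$. Hence

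$$|t_i-s_{v_i}|\le|2D\gamma_i-s_{v_i}\gamma_0|\le0.0018<1/32 .$$

So $\gamma$ passes, and $b\le-\log3+\epsilon<-1$.

If instead all free means equal $1/2$, the same calculation gives $|t_1|<1/32$. Then $\gamma$ fails, and $b>1$. Since $b$ is continuous on the box $\mathcal A$, the second claim follows. ∎

### E.2 Transfer to Finite Samples

Given a graph and $k$, place the instance of Lemma 3 on the line using Lemma 1. Take $R$ responses at each training site, with $R$ large enough that $2\eta_R\le\eta$. A polynomial in $V$ suffices. The distribution of the data depends only on the training means, which are known rationals. So we can simulate it in polynomial time with negligible error.

Suppose the graph has a $k$-clique. Then $b_0\in\mathcal B$. So some $1$-Lipschitz mean with values in $[1/4,3/4]$ generates this data distribution and has estimand $b_0$. Validity gives $\mathbb P(b_0\in I)\ge1-\alpha$.

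Suppose instead that it has no $k$-clique. With probability at least $1-\alpha$, every site average is within $\eta_R$ of its mean. On this event, every plausible function has target means within $2\eta_R$ of $\mathcal A$. Lemma 3 then gives $I^\circ\subset[\log3-\epsilon,\log3+\epsilon]$.

If the theorem were false, all but finitely many clique-free instances would therefore have $\mathbb P(b_0\in I)<1-\alpha-\epsilon$. Running $I$ on $O(\epsilon^{-2})$ simulated datasets would decide the clique problem with bounded error.

If $I$ runs in polynomial time, this gives $\mathrm{NP}\subset\mathrm{BPP}$. Under the second hypothesis, it decides $k$-clique in time $h'(k)V^{o(k)}$ for a computable $h'$, because $P=k+3$. The deterministic reduction of Chen et al. (2006) turns any such algorithm into a subexponential algorithm for 3-SAT. This contradicts the randomized ETH. ∎

## F Proof of the Matching Upper Bound (Proposition 1)

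For $a\in[\delta,1-\delta]$ we have $a\theta-\log(1+e^\theta)\le-\delta|\theta|$. Comparing with $\beta=0$ shows that $\|X\tau(A)\|_2\le M/\delta$ for every $A\in\mathcal A$.

Use Gram–Schmidt to find a rational orthogonal basis of the column span of $X$, with vector lengths in $[1/2,1]$. In this basis, take a grid of spacing $\epsilon/P$ covering all coordinates up to $2M/\delta$ in size. The grid has $(M/(\delta\epsilon))^{O(P)}$ points. Every $X\tau(A)$ is within Euclidean distance $\epsilon$ of one of them.

For each grid point $X\beta'$, compute a rational vector $\tilde\mu$ within $\epsilon/4$ of $\sigma(X\beta')$ in the maximum norm. Keep $\beta'$ if some $A'$ within $\epsilon/2$ of $\mathcal A$ satisfies $X^{\mathsf T}A'=X^{\mathsf T}\tilde\mu$. This is a linear feasibility problem. Let $F$ consist of the first coordinates of the points kept.

For the first claim, let $\beta=\tau(A)$ and choose a grid point with $\|X(\beta-\beta')\|_2\le\epsilon$. Since $\sigma$ is $\tfrac14$-Lipschitz, the vector $A'=A+\tilde\mu-\sigma(X\beta)$ is within $\epsilon/2$ of $A$. By (1) it is feasible, so $\beta'$ is kept. Moreover,

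$$\Delta\,|\beta_1-\beta_1'|\le\|X(\beta-\beta')\|_2\le\epsilon .$$

For the second claim, suppose $\beta'$ is kept with witness $A'$. The vector $A''=A'+\sigma(X\beta')-\tilde\mu$ is within $\epsilon$ of $\mathcal A$, and it satisfies (1) at $\beta'$. So $\beta'_1=b(A'')$. ∎
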